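\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Aspace}{\mathcal{A}}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\Dpref}{\mathcal{D}_{\mathrm{pref}}}
\newcommand{\Dtraj}{\mathcal{D}_{\mathrm{traj}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Two Clip Lengths Suffice: Minimax Offline\\Preference-based Reinforcement Learning from Replay Data}
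\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline preference-based reinforcement learning (PbRL) in the form in which it is practiced: labels compare short clips, and the clips come from a buffer filled by many policies. Existing guarantees concern whole trajectories, and they assume either trajectory concentrability or a single Markov behavior policy. Neither assumption allows a good policy that must be stitched together from different logged behaviors. We determine the minimax regret under step-wise concentrability and arbitrary logging, for every distribution of clips and every number of labels, up to a factor that depends only on the link function. The answer is the largest total variation of a potential on a graph whose edges are the clips, subject to an energy budget. It is attained by an adversarial policy optimization algorithm with general function approximation. The usual protocol, with one fixed clip length $L\ge2$, has constant worst-case regret however many labels are collected. When the behavior policies explore, it can still need $e^{\Omega(L)}$ labels. Using the two lengths $L$ and $L+1$ removes the obstruction: for horizon $H\ge 2L$, concentrability $C$ and reward class $\Rset$, order $CH^2\log|\Rset|/\epsilon^2$ labels suffice, and no distribution of clips does better. For general coprime lengths, the cost is multiplied by the squared size of their B\'ezout coefficients.
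\end{abstract}

\section{Introduction}

In offline PbRL, an agent learns a reward from pairwise comparisons of logged behavior and then optimizes a policy without further interaction. Following \citet{christiano2017}, annotators are usually shown clips of one fixed length \citep{kim2023,choi2024}. The logs usually pool many behaviors. For example, \citet{kang2025} evaluate their algorithm \texttt{APPO} on clips of length $25$, cut from replay buffers and from mixtures of five data sources. Pooled data are useful to offline RL because of \emph{stitching}: the learner can follow one logged behavior for a while and then switch to another.

The theory does not cover this situation. The analysis of \texttt{APPO}, like that of \citet{zhan2024}, uses whole-trajectory labels and trajectory concentrability, so the target's complete trajectories must already occur in the data. \citet{jia2025} and \citet{ren2026} weaken this to step-wise concentrability when a single Markov policy collects the data. Such a policy forgets how it reached a state, so its trajectories are already closed under stitching. A mixture of Markov policies does not have this property.

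An elementary example shows that the difference matters. Take one state and two actions. Half of the episodes always play $+$, and the other half always play $-$. The reward pays either for the sequence $+,-,+,-,\dots$ or for its opposite. The optimal policy has step-wise concentrability $2$, but every logged clip of even length has the same return under both rewards. This leads to our question: \emph{which clips must be labeled, and how many, for preference-based learning to stitch?} We answer it for every distribution of clips. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item We associate a modulus $\omega$ with each distribution of clips. We prove that the minimax regret from $M$ labels has order $\omega(\sqrt{C\log|\Rset|/M})$, truncated at the range of returns (Theorem~\ref{thm:minimax}). The upper bound allows any history-dependent logging. The lower bound uses a mixture of at most three deterministic policies.
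\item We give an algorithm that attains this rate with general reward and transition classes and no confidence sets (Theorem~\ref{thm:upper}). Its need for unlabeled trajectories is of order $\epsilon^{-2}$ and does not depend on the clips.
\item We evaluate the modulus for the natural protocols (Theorem~\ref{thm:designs} and Table~\ref{tab:rates}). A common divisor of the clip lengths makes learning impossible. Two consecutive lengths are optimal among all protocols, including comparisons of single steps.
\item We find what a single length costs under stronger assumptions on the data. With exploration noise, the cost is exponential in the length (Theorem~\ref{thm:noisy}). With one Markov policy it is polynomial, but only clips aligned with the start of the episode count (Theorem~\ref{thm:markov}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Labeled clips & One Markov policy & Arbitrary logging\\
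\midrule
Whole trajectories & $H$ & $\infty$\\
Length $L$, disjoint tiles & $H^2/L$ & $\infty$\\
Length $L$, uniform position & $H(H-L+1)$ & $\infty$\\
Length $L$, windows cut at the episode's ends & -- & $H^4/L^2$\\
Coprime lengths $p<q$, with $p+q\le H+1$ & -- & $B(p,q)^2H^2$\\
Lengths $L$ and $L+1$, with $2L\le H$ & -- & $H^2$ (best possible)\\
\bottomrule
\end{tabular}
\caption{Minimax number of labels for small $\epsilon$, as a multiple of $C\log|\Rset|/\epsilon^2$, up to constants that depend on the link. Here $2\le L\le H$ and $B(p,q)=\min\{|i|+|j|:ip+jq=1\}$. The middle column assumes that $L$ divides $H$. A dash marks a case for which we only have the upper bound on its right.}
\label{tab:rates}
\end{table}

\subsection{Related Work}

\textbf{Provable Offline PbRL.}
\citet{zhu2023} analyze linear rewards. \citet{zhan2024} treat general classes and show that step-wise concentrability is insufficient for rewards defined on whole trajectories. \citet{kang2025} replace confidence sets by a game with a trajectory-pair $\ell_1$ penalty. For additive rewards, \citet{jia2025} prove a change-of-measure lemma that needs only step-wise concentrability. \citet{ren2026} give an actor-critic algorithm for outcome and preference labels under the same condition, with a matching lower bound for outcome labels. These last two works are the closest to ours. Both use whole trajectories from a Markov behavior policy. \citet{ghugare2024} formalize stitching through mixtures of behavior policies, in goal-conditioned RL.

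\textbf{Segment Feedback.}
\citet{du2025} study online regret when each episode is divided into equal disjoint segments. \citet{assmus2026} analyze a trade-off in segment length for a policy optimization method. \citet{skalse2023} and \citet{knox2024} ask which rewards can be identified from preferences over trajectory fragments. To our knowledge, no earlier work gives minimax rates for clips drawn from pooled offline data, or relates these rates to the arithmetic of the clip lengths.

\textbf{Techniques.}
Our algorithm adapts adversarial model training \citep{rigter2022,bhardwaj2023}, with a likelihood penalty as in \citet{liu2024}. We claim no novelty for that template. Describing a minimax rate by a modulus goes back to \citet{donoho1991}. Graph Laplacians govern estimation from pairwise comparisons in \citet{shah2016}, where the vertices are the compared items. Our vertices are time points. Our rounding lemma combines Gaussian rounding \citep{nesterov1998} with a random-phase sinusoid, as in \citet{rahimi2007}. The analysis of two lengths is a quantitative form of the periodicity theorem of \citet{fine1965}, proved with canonical paths \citep{diaconis1991}.

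\section{Preliminaries}

\textbf{Markov Decision Processes.}
We consider an episodic MDP with horizon $H\ge2$, a finite action set $\Aspace$, an arbitrary state space and a known initial distribution. Its transitions are $P^\star=(P^\star_h)_{h<H}$ and its reward is $r^\star=(r^\star_h)_{h\le H}$. For a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ and a set $I\subseteq[H]$, write $r(\tau_I)=\sum_{h\in I}r_h(s_h,a_h)$ and $r(\tau)=r(\tau_{[H]})$. Policies may be randomized and history-dependent. We write $J(\pi;r,P)$ for the expected return in the model $(r,P)$, and $J(\pi)=J(\pi;r^\star,P^\star)$. The expectation $\E_\pi$ and the law $d^\pi_h$ of $(s_h,a_h)$ always refer to $P^\star$. For a Markov policy, $Q^\pi_{h,r,P}$ is its action-value function in the model $(r,P)$.

\textbf{Offline PbRL with Clips.}
A behavior policy $\mu$ generates the data. It need not be Markov or known. In particular, it may draw one of many policies at the start of each episode, which models sampling from a replay buffer. A \emph{clip} is a nonempty interval $I\subseteq[H]$, and a \emph{design} $\lambda$ is a distribution over clips.

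The dataset $\Dpref$ contains $M$ independent labeled comparisons. Each uses two independent trajectories $\tau^0,\tau^1\sim\mu$ and, independently of them, a pair of clips $(I^0,I^1)$ whose marginals are both $\lambda$. The coupling of the clips is arbitrary. They may be equal, or independent, or required to have the same length. The label satisfies
\[
\mathbb{P}(y=1\mid\tau^0,\tau^1,I^0,I^1)=\Phi\big(r^\star(\tau^1_{I^1})-r^\star(\tau^0_{I^0})\big)
\]
for a known increasing link $\Phi$. With $R$ the bound on returns, we assume that $\kappa=1/\inf_{|u|\le R}\Phi'(u)$ is finite. The Bradley--Terry--Luce (BTL) model takes $\Phi(u)=1/(1+e^{-u})$. A second dataset $\Dtraj$ contains $N$ independent unlabeled trajectories from $\mu$.

\textbf{General Function Approximation.}
The learner has a finite class $\Rset$ of rewards $r=(r_h)_{h\le H}$ and a finite class $\Pset$ of one-step kernels, which have densities with respect to a common measure. Our $\Rset$ corresponds to the product class $\Rset^H$ of \citet{kang2025}, but it may share parameters across steps. Let $\mathcal{L}_R(r)$ be the negative log-likelihood of the labels, summed over $\Dpref$. Let $\mathcal{L}_P(P)=-\sum_{\tau\in\Dtraj}\sum_{h<H}\log P_h(s_{h+1}\mid s_h,a_h)$.

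\textbf{Additional Notations.}
For $\theta\in\Real^H$ we write $\theta(I)=\sum_{h\in I}\theta_h$. The empirical mean over $\Dtraj$ is $\hat\E$. The relation $\asymp$ means equality up to absolute constant factors.

\section{Algorithm}

\subsection{A Design as a Graph}

The \emph{clip graph} of $\lambda$ has vertices $0,1,\dots,H$. Each clip $I=\{i+1,\dots,j\}$ with $\lambda(I)>0$ is an edge between $i$ and $j$ of weight $\lambda(I)$. A vector $\theta\in\Real^H$ of reward errors defines a potential $G_t=\sum_{h\le t}\theta_h$ on this graph, and $\theta(I)=G_j-G_i$. The labels are sensitive to the energy of the potential,
\[
\|\theta\|_\Lambda^2=\theta^\top\Lambda\theta=\E_{I\sim\lambda}\big[\theta(I)^2\big],\qquad \Lambda=\E_{I\sim\lambda}\big[\ind_I\ind_I^\top\big].
\]
A stitching policy can choose a different logged behavior at every step. Its value is therefore sensitive to the total variation $\|\theta\|_1$. The following quantity compares the two.

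\begin{definition}[Clip modulus]
For a bound $b>0$ on one-step rewards and $x\ge0$, let
\[
\omega(x)=\max\big\{\|\theta\|_1:\ \theta\in\Real^H,\ \|\theta\|_\infty\le b,\ \|\theta\|_\Lambda\le x\big\}.
\]
\end{definition}

The algorithm uses the relaxation
\[
\bar\omega(x)=\sup\Big\{\sum_{h=1}^H\min\big\{b,\sqrt{X_{hh}}\big\}:\ X\succeq0,\ \tr(\Lambda X)\le x^2\Big\}.
\]
This is a concave maximization problem that depends only on the design. Lemma~\ref{lem:round} shows that $\omega\le\bar\omega\le15\omega$.

\subsection{Adversarial Optimization with Clip Labels}

Algorithm~\ref{alg:main} alternates between a model and a policy. The model is chosen to make the current policy look poor relative to the logged returns, and it pays for any loss of likelihood. The policy then takes an exponential-weights step. The penalty on the reward uses the same clips as the labels. Section~\ref{sec:designs} shows that a penalty on whole trajectories can prevent stitching even when the true reward is known.

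\begin{algorithm}[t]
\caption{Adversarial policy optimization with clip labels}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} weights $\beta_R,\beta_P$, step size $\eta$, number of rounds $T$
\State Set $\pi^1_h(\cdot\mid s)=\mathrm{Unif}(\Aspace)$ for all $h$ and $s$
\For{$t=1,\dots,T$}
\State $(r^t,P^t)\in\argmin_{r\in\Rset,\,P\in\Pset^{H-1}}\ J(\pi^t;r,P)-\hat\E[r(\tau)]+\beta_R\mathcal{L}_R(r)+\beta_P\mathcal{L}_P(P)$
\State $\pi^{t+1}_h(a\mid s)\propto\pi^t_h(a\mid s)\exp\big(\eta\,Q^{\pi^t}_{h,r^t,P^t}(s,a)\big)$ for all $h$
\EndFor
\State \Return the policy $\hat\pi$ that draws $t$ uniformly and follows $\pi^t$ for the episode
\end{algorithmic}
\end{algorithm}

\textbf{Remark on Computational Complexity.}
Each round needs one penalized minimization over models and one policy evaluation in the chosen model. We treat both as oracles. The minimization is generally non-convex, and we make no claim of polynomial running time.

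\section{Theoretical Analysis}

We assume that both classes are realizable and that rewards are bounded.

\begin{assumption}[Reward realizability]\label{ass:r}
We have $r^\star\in\Rset$. Every $r\in\Rset$ satisfies $0\le r_h\le b$ for all $h$, and $r(\tau)\le R$ for every sequence $\tau$ of state-action pairs. Here $b\le R\le bH$.
\end{assumption}

\begin{assumption}[Transition realizability]\label{ass:p}
We have $P^\star_h\in\Pset$ for all $h<H$.
\end{assumption}

The range $b\le R\le bH$ includes both sparse and dense rewards. Coverage is required only one step at a time.

\begin{definition}[Step-wise concentrability]
A policy $\pi$ is \emph{$C$-covered} if $d^\pi_h\le C\,d^\mu_h$ for all $h\in[H]$.
\end{definition}

Fix $\delta\in(0,1)$ and put $\iota_R=\log(3|\Rset|/\delta)$ and $\iota_P=\log(3H|\Pset|/\delta)$. For a number $W>0$, the parameters of Algorithm~\ref{alg:main} are
\begin{equation}\label{eq:params}
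\beta_R=\frac{W}{4\iota_R},\qquad \beta_P=R\sqrt{\frac{C}{8N\iota_P}},\qquad \eta=\sqrt{\frac{8\log|\Aspace|}{R^2T}}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:r} and~\ref{ass:p} hold, and let $\lambda$ and $\mu$ be arbitrary. Run Algorithm~\ref{alg:main} with \eqref{eq:params} and $W=2\bar\omega(\kappa\sqrt{C\iota_R/M})$. With probability at least $1-\delta$, every $C$-covered policy $\pi$ satisfies
\[
J(\pi)-J(\hat\pi)\le 60\,\omega\Big(\kappa\sqrt{\frac{C\iota_R}{M}}\Big)+R\sqrt{\frac{2\iota_R}{N}}+RH\sqrt{\frac{2C\iota_P}{N}}+RH\sqrt{\frac{\log|\Aspace|}{2T}}.
\]
If $P^\star$ is known, the third term can be dropped.
\end{theorem}

To isolate the cost of labels, we now give the learner $P^\star$ and as many unlabeled trajectories as it wants. Fix $H,b,R$, the design, its coupling and the BTL link. Consider all MDPs, behavior policies and classes with $|\Rset|\le2^d$ that satisfy Assumption~\ref{ass:r}. Let $\risk(M,C,d)$ be the infimum of the $\epsilon\ge0$ for which some learner has the following guarantee on all these instances: with probability at least $0.9$, its output satisfies $J(\pi)-J(\hat\pi)\le\epsilon$ for every $C$-covered $\pi$.

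\begin{theorem}\label{thm:minimax}
For every design, every $C\ge2$ and all integers $M,d\ge1$,
\[
\frac1{14}\min\Big\{R,\ \omega\Big(\sqrt{\tfrac{Cd}{M}}\Big)\Big\}\ \le\ \risk(M,C,d)\ \le\ \min\Big\{R,\ 135\,\kappa\,\omega\Big(\sqrt{\tfrac{Cd}{M}}\Big)\Big\}.
\]
The lower bound holds on instances with deterministic transitions and a $C$-covered optimal policy. In these instances $\mu$ is a known mixture of three deterministic Markov policies, or of two when $C=2$.
\end{theorem}

\textbf{Discussion on Theorem~\ref{thm:minimax}.}
The two bounds agree in the design and in $H,b,M,C,d$, at every sample size. They differ by the link constant $\kappa$, which is below $6$ when $R\le1$ but grows exponentially with $R$ under BTL. We do not determine the best dependence on $\kappa$. The theorem also says that the hardest logging process is a simple one: arbitrary history dependence costs no more than pooling three deterministic policies. When $\Lambda$ is invertible and $\epsilon$ is small, the number of labels has order
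\[
\frac{C\log|\Rset|}{\epsilon^2}\cdot\max_{\sigma\in\{\pm1\}^H}\sigma^\top\Lambda^{-1}\sigma .
\]
This follows by maximizing $\sigma^\top\theta$ over the ellipsoid in the definition of $\omega$.

\textbf{Proof Sketch.}
The full proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Let $g=r^\star-r^t$. The optimality of $(r^t,P^t)$ bounds $J(\pi)-J(\pi^t)$ by $\E_\pi[g(\tau)]-\E_\mu[g(\tau)]$, plus standard transition and policy-update terms, minus the penalties. Under $\mu$, the errors $g_h(s_h,a_h)$ can have any covariance matrix. Call $C$ times that matrix $X$. The labels control only $\tr(\Lambda X)$, and coverage bounds the contribution of step $h$ by $\min\{2b,\sqrt{X_{hh}}\}$. This gives an upper bound in terms of $\bar\omega$.

The key step converts $X$ into one deterministic error vector. We sample a Gaussian vector with covariance $X$, form its partial sums, and pass them through a sinusoid of amplitude $b/2$ with a random phase. Because clips are intervals, this cannot increase the energy. It enforces $\|\theta\|_\infty\le b$, and it keeps a constant fraction of the contribution of every step. The lower bound plants the resulting vector, with an unknown sign, as the difference between two logged behaviors.

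\section{Practical Choice of Clip Lengths}\label{sec:designs}

Theorem~\ref{thm:minimax} reduces the study of a protocol to the computation of $\omega$. For coprime $p<q$, recall that $B(p,q)=\min\{|i|+|j|:ip+jq=1\}$.

\begin{theorem}\label{thm:designs}
The following hold for all $x\ge0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Irreducible error.} Let $k$ be the number of steps $h$ for which $h-1$ and $h$ lie in different components of the clip graph. Then $bk/2\le\omega(0)\le bk$. If all clip lengths have a common divisor larger than $1$, then $k=H$.
\item \emph{A bound for all designs.} We have $\omega(x)\ge H\min\{b,x\}$.
\item \emph{Two lengths.} Let $p<q$ be coprime with $p+q\le H+1$. Choose each length with probability $1/2$, and choose the position uniformly inside the episode. Then
\[
\omega(x)\asymp H\min\{b,\ B(p,q)\,x\}.
\]
The lower bound holds for every design that uses only these two lengths.
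\item \emph{Windows cut at the ends.} Draw a length $L$ from any distribution on $[H]$. Draw a window of that length uniformly among those that meet $[H]$, and let the clip be its intersection with $[H]$. Then
\[
\omega(x)\asymp H\min\Big\{b,\ \frac{x}{\sqrt\gamma}\Big\},\qquad \gamma=\min_{\xi\in[\pi/2,\pi]}\E\Big[\sin^2\frac{L\xi}{2}\Big]+\frac{\E[L^2]}{H^2}.
\]
\end{enumerate}
\end{theorem}

\textbf{One Length Fails.}
The modulus is continuous at $0$. By (a), the minimax regret therefore tends to zero exactly when the clip graph is connected. For one length $L\ge2$, the regret is at least $R/28$ for every $M$. The two rewards behind this bound give the same return to every logged clip of length $L$. Choosing the clips adaptively, or observing their exact returns, would not help. If windows may be cut at the ends of the episode, then (d) applies with $\gamma=L^2/H^2$. Learning becomes possible, at $(H/L)^2$ times the optimal cost.

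\textbf{Two Lengths Are Optimal.}
We have $B(L,L+1)\le2$. For every $L\le H/2$, parts (b) and (c) then show that
\[
M=O\big(\kappa^2CH^2\log(|\Rset|/\delta)/\epsilon^2\big)
\]
labels suffice, and that no design improves the dependence on $C$, $H$, $\log|\Rset|$ and $\epsilon$. The two clips in a comparison may still have equal length, so the annotator's task does not change. Coprimality alone is not enough for efficiency: $B(25,26)=2$, while $B(25,32)=16$. The restriction on $L$ is also essentially necessary. If all clips have length at least $L\ge H/2+1$, the vertices strictly between $H-L$ and $L$ are isolated.

\textbf{The Penalty Must Also Stitch.}
The game solved by \texttt{APPO} penalizes a reward by its $\ell_1$ deviation from a fitted reward $\hat r$, measured on return differences of logged pairs. Consider the instance of Appendix~\ref{app:lower} with $d=1$, $C=2$ and $\theta([H])=0$, and suppose that $\hat r=r^\star$ exactly. The opposite reward has zero penalty. The adversary can thus give a negative payoff to every policy whose true value differs from $J(\mu)$, while the uniform policy on $\{\pm1\}$ has payoff $0$. Every solution of the game then has regret $\|\theta\|_1/2$, for any penalty weight. The same holds for a penalty on clips of one length $L\ge2$, when $\theta$ sums to zero on those clips. This is consistent with the theorem of \citet{kang2025}, because the trajectory concentrability is infinite here.

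\section{One Clip Length with More Structured Data}

The lower bound of Theorem~\ref{thm:minimax} uses deterministic behaviors. We now ask whether exploration noise, or a single Markov policy, rescues the usual protocol. In this section every clip has length $L$, and $L$ divides $H$. Let $\lambda_j$ be the probability of the \emph{aligned} clip $\{(j-1)L+1,\dots,jL\}$, and put
\[
\Gamma=L\sum_{j=1}^{H/L}\frac1{\lambda_j}.
\]

\begin{theorem}\label{thm:noisy}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $L\ge2$ and $b=R$. There is an MDP with two actions, known deterministic transitions and $|\Rset|=2$ with the following property. The behavior policy is a mixture of two Markov policies, each of which plays every action with probability at least $1/4$. If $1\le M\le e^{\lfloor L/2\rfloor/8}/12$, then no learner is within less than $R/7$ of every $2$-covered policy with probability $0.9$ under both rewards.
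\item Let Assumptions~\ref{ass:r} and~\ref{ass:p} hold and let $\Gamma<\infty$. Suppose that $\mu$ plays every action with probability at least $\alpha$ after every history. Run Algorithm~\ref{alg:main} with $W=\kappa\sqrt{C\alpha^{-L}\Gamma\iota_R/(LM)}$. Then the bound of Theorem~\ref{thm:upper} holds with $2W$ as its first term.
\end{enumerate}
\end{theorem}

With exploration noise, one length therefore costs $e^{\Theta(L)}$ labels, apart from polynomial factors. For the next result, define $\risk_{\mathrm{Markov}}$ as we defined $\risk$, but with $\mu$ restricted to be a Markov policy.

\begin{theorem}\label{thm:markov}
Let $C\ge3$ and $\Gamma<\infty$, and put $\varsigma=\sqrt{C\Gamma d/M}$. Then $\risk_{\mathrm{Markov}}(M,C,d)\le7\kappa\varsigma$. If $\varsigma\le R/H$, then also $\risk_{\mathrm{Markov}}(M,C,d)\ge\varsigma/70$.
\end{theorem}

\textbf{Discussion on Theorem~\ref{thm:markov}.}
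Disjoint tiles give $\Gamma=H^2/L$, so longer clips save labels on Markov data. Uniform positions give $\Gamma=H(H-L+1)$, so the saving disappears for $L\le H/2$. The reason is that a reward can be stored in the state, paid at the end of a tile and taken back one step later. No unaligned clip sees it. A large random initial balance hides the accumulated gain from the coverage condition. The upper bound applies the change-of-measure idea of \citet{jia2025} to each tile.

All of our lower bounds are worst-case statements, and all assume that preferences depend on the sum of rewards in a clip. They do not assert that a particular benchmark contains a hard instance.

\appendix

\section{Detailed Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For $r\in\Rset$ and $g=r^\star-r$, define
\[
D(r)^2=\E_{I\sim\lambda}\big[\Var_{\tau\sim\mu}\,g(\tau_I)\big],\qquad \Delta_\pi(r)=\E_\pi[g(\tau)]-\E_\mu[g(\tau)],\qquad x_0=\kappa\sqrt{\iota_R/M}.
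\]
If $\pi$ is $C$-covered, then Jensen's inequality gives, for every function $f$ of $(s_h,a_h)$,
\begin{equation}\label{eq:cov}
\E_\pi[f]\le\sqrt{\E_\pi[f^2]}\le\sqrt{C\,\E_\mu[f^2]}.
\end{equation}

\subsection{Change of Measure}

Both moduli are nondecreasing. Rescaling a feasible point shows that, for $x>0$ and $t\ge0$,
\begin{equation}\label{eq:scale}
\omega(tx)\le\max\{1,t\}\,\omega(x),\qquad\bar\omega(tx)\le\max\{1,t\}\,\bar\omega(x).
\end{equation}

\begin{lemma}[Rounding]\label{lem:round}
For every design and every $x>0$, we have $\omega(x)\le\bar\omega(x)\le15\,\omega(x)$.
\end{lemma}

\begin{proof}
The first inequality follows by taking $X=\theta\theta^\top$. For the second, fix a feasible $X$. Let $Z\sim\mathcal{N}(0,X)$, and let $\phi$ be independent and uniform on $[0,2\pi]$. For $0\le t\le H$, set
\[
S_t=\sum_{h\le t}Z_h,\qquad G_t=\frac b2\sin\Big(\frac{S_t}{b}+\phi\Big),
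\]
and let $\theta_h=G_h-G_{h-1}$. Then $\|\theta\|_\infty\le b$. For a clip $I=\{i+1,\dots,j\}$,
\[
|\theta(I)|=|G_j-G_i|\le\tfrac12|S_j-S_i|=\tfrac12|Z(I)|.
\]
Hence $\E\|\theta\|_\Lambda^2\le\tr(\Lambda X)/4\le x^2/4$. By the definition of $\omega$ and by \eqref{eq:scale},
\begin{equation}\label{eq:roundup}
\E\|\theta\|_1\le\E\big[\omega(\|\theta\|_\Lambda)\big]\le\Big(1+\frac{\E\|\theta\|_\Lambda}{x}\Big)\omega(x)\le\frac32\,\omega(x).
\end{equation}

It remains to bound each $\E|\theta_h|$ from below. We have
\[
\theta_h=b\cos\Big(\frac{S_h+S_{h-1}}{2b}+\phi\Big)\sin\frac{Z_h}{2b},\qquad\text{so}\qquad\E|\theta_h|=\frac{2b}{\pi}\,\E\Big|\sin\frac{Z_h}{2b}\Big|.
\]
Let $Y$ be standard normal. For $0\le s\le1$,
\[
\E|\sin(sY)|\ge\frac{2s}{\pi}\,\E\big[|Y|\,\ind\{|Y|\le\pi/2\}\big]=\Big(\frac2\pi\Big)^{3/2}\big(1-e^{-\pi^2/8}\big)s\ge\frac s3.
\]
For $s\ge1$, we have $\E|\sin(sY)|\ge\E\sin^2(sY)=(1-e^{-2s^2})/2\ge1/3$. Taking $s=\sqrt{X_{hh}}/(2b)$ gives $\E|\theta_h|\ge\min\{b,\sqrt{X_{hh}}\}/(3\pi)$. Sum over $h$, compare with \eqref{eq:roundup}, and use $9\pi/2\le15$.
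\end{proof}

\begin{lemma}\label{lem:transfer}
For every behavior policy, every $C$-covered $\pi$ and every $r\in\Rset$, we have $\Delta_\pi(r)\le2\bar\omega(\sqrt C\,D(r))$.
\end{lemma}

\begin{proof}
Let $X$ be $C$ times the covariance matrix of $(g_h(s_h,a_h))_{h\le H}$ under $\mu$. Then $\tr(\Lambda X)=CD(r)^2$. Applying \eqref{eq:cov} to $g_h-\E_\mu g_h$ gives $\E_\pi g_h-\E_\mu g_h\le\sqrt{X_{hh}}$. The same difference is at most $2b$, because $|g_h|\le b$. Sum over $h$.
\end{proof}

\subsection{Policy Optimization}

The next proposition reduces each of our upper bounds to a change-of-measure inequality.

\begin{proposition}\label{prop:generic}
Let Assumptions~\ref{ass:r} and~\ref{ass:p} hold, and run Algorithm~\ref{alg:main} with \eqref{eq:params}. With probability at least $1-\delta$, every $C$-covered $\pi$ for which
\begin{equation}\label{eq:cond}
\Delta_\pi(r)\le W\big(1+D(r)/x_0\big)\quad\text{for all }r\in\Rset
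\end{equation}
satisfies
\[
J(\pi)-J(\hat\pi)\le2W+R\sqrt{\frac{2\iota_R}{N}}+RH\sqrt{\frac{2C\iota_P}{N}}+RH\sqrt{\frac{\log|\Aspace|}{2T}}.
\]
If $P^\star$ is known, the third term can be dropped.
\end{proposition}

\begin{proof}
We use three events, each of probability at least $1-\delta/3$.

The first concerns the labels. Under $r$ and $r^\star$, the label probabilities differ by at least $|g(\tau^1_{I^1})-g(\tau^0_{I^0})|/\kappa$. Given the clips, the two trajectories are independent, so the second moment of $g(\tau^1_{I^1})-g(\tau^0_{I^0})$ is at least $2D(r)^2$. Lemma~\ref{lem:mle} gives, for all $r\in\Rset$,
\begin{equation}\label{eq:e1}
\mathcal{L}_R(r)-\mathcal{L}_R(r^\star)\ge\frac{2MD(r)^2}{\kappa^2}-2\iota_R=2\iota_R\Big(\frac{D(r)^2}{x_0^2}-1\Big).
\end{equation}
The second concerns the transitions. Let $e_h(P)$ be the mean, under $d^\mu_h$, of the squared total variation distance between $P_h$ and $P^\star_h$. Apply Lemma~\ref{lem:mle} at each step and take a union bound. For all $P\in\Pset^{H-1}$,
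\begin{equation}\label{eq:e2}
\mathcal{L}_P(P)-\mathcal{L}_P(P^\star)\ge\sum_{h<H}\big(Ne_h(P)-2\iota_P\big).
\end{equation}
The third is Hoeffding's inequality with a union bound. For all $r\in\Rset$,
\begin{equation}\label{eq:e3}
(\E_\mu-\hat\E)\big[(r^\star-r)(\tau)\big]\le R\sqrt{2\iota_R/N}.
\end{equation}

Fix a round $t$. Let $f^t_h=Q^{\pi^t}_{h,r^t,P^t}$ and $v_h(s)=\sum_a\pi^t_h(a\mid s)f^t_h(s,a)$, with $v_{H+1}=0$. These functions take values in $[0,R]$. Telescope $v_h(s_h)$ along a trajectory of $\pi$, and use $f^t_h=r^t_h+P^t_hv_{h+1}$. This gives
\[
\E_\pi[r^t(\tau)]-J(\pi^t;r^t,P^t)=\sum_{h\le H}\E_\pi\big[f^t_h(s_h,a_h)-v_h(s_h)\big]+\sum_{h<H}\E_\pi\big[(P^\star_h-P^t_h)v_{h+1}\big].
\]
The identity holds for history-dependent $\pi$ as well. In Line 4, the objective at $(r^t,P^t)$ is at most its value at $(r^\star,P^\star)$. Combining these two facts with \eqref{eq:e3}, we obtain
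\begin{align*}
J(\pi)-J(\pi^t)\le{}&R\sqrt{2\iota_R/N}+\underbrace{\Delta_\pi(r^t)-\beta_R\big(\mathcal{L}_R(r^t)-\mathcal{L}_R(r^\star)\big)}_{\text{(I)}}\\
&+\underbrace{\sum_{h<H}\E_\pi\big[(P^\star_h-P^t_h)v_{h+1}\big]-\beta_P\big(\mathcal{L}_P(P^t)-\mathcal{L}_P(P^\star)\big)}_{\text{(II)}}\\
&+\underbrace{\sum_{h\le H}\E_\pi\big[f^t_h(s_h,a_h)-v_h(s_h)\big]}_{\text{(III)}}.
\end{align*}

\paragraph{Bounding (I).}
Let $u=D(r^t)/x_0$. By \eqref{eq:cond}, \eqref{eq:e1} and the choice of $\beta_R$,
\[
\text{(I)}\le W(1+u)-\tfrac W2(u^2-1)\le2W.
\]

\paragraph{Bounding (II).}
By \eqref{eq:cov} and \eqref{eq:e2}, step $h$ contributes at most
\[
R\sqrt{Ce_h(P^t)}-\beta_PNe_h(P^t)+2\beta_P\iota_P\le\frac{R^2C}{4\beta_PN}+2\beta_P\iota_P=R\sqrt{\frac{2C\iota_P}{N}}.
\]
If $P^\star$ is known, we fix $P^t=P^\star$, and (II) vanishes.

\paragraph{Bounding (III).}
For each $h$ and $s$, Line 5 runs exponential weights on the gains $f^t_h(s,\cdot)$. By Lemma~\ref{lem:hedge}, the average of (III) over $t$ is at most $RH\sqrt{\log|\Aspace|/(2T)}$.

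Since $J(\hat\pi)=\frac1T\sum_tJ(\pi^t)$, averaging over $t$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $W=2\bar\omega(\sqrt C x_0)$. Lemma~\ref{lem:transfer} and \eqref{eq:scale} give \eqref{eq:cond} for every $C$-covered policy. Lemma~\ref{lem:round} gives $2W\le60\,\omega(\sqrt Cx_0)$. Apply Proposition~\ref{prop:generic}.
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:minimax}}\label{app:lower}

\paragraph{Upper Bound.}
The bound $R$ is trivial. Apply Theorem~\ref{thm:upper} with $\delta=0.1$, so that $\iota_R\le5d$, and let $N$ and $T$ grow. Under BTL we have $\kappa\ge4$. By \eqref{eq:scale}, the first term is at most $60\sqrt5\,\kappa\,\omega(\sqrt{Cd/M})$, and $60\sqrt5\le135$.

\paragraph{The Instances.}
Let $x=\sqrt{Cd/M}$. Rescale a maximizer in the definition of $\omega(x)$ to obtain $\theta$ with
\[
\|\theta\|_\infty\le b,\qquad\|\theta\|_\Lambda\le x/2,\qquad\|\theta\|_1=\min\{R,\omega(x)/2\}.
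\]
The initial state $i$ is uniform on $[d]$, and it never changes. The actions are $-1$, $0$ and $1$. For $v\in\{\pm1\}^d$, define
\[
r^v_h(i,a)=\tfrac12\big(|\theta_h|+a\,v_i\,\theta_h\big).
\]
These $2^d$ rewards satisfy Assumption~\ref{ass:r}. The behavior policy draws one action and repeats it for the whole episode. It draws $1$ and $-1$ with probability $1/C$ each, and $0$ otherwise.

Under $r^v$, the policy that plays $v_i$ when $\theta_h\ge0$ and $-v_i$ otherwise is optimal and $C$-covered. Its value is $\|\theta\|_1$. For the learner's policy, put
\[
u_i=\frac{1}{\|\theta\|_1}\,\E_{\hat\pi}\Big[\sum_h\theta_ha_h\ \Big|\ s_1=i\Big]\in[-1,1].
\]
The regret equals $\frac12\|\theta\|_1\big(1-\frac1d\sum_iv_iu_i\big)$, and it is at most $\|\theta\|_1$.

\paragraph{Information in the Labels.}
Flipping $v_i$ changes the return of a logged clip $I$ by $\pm\theta(I)$ if the episode has state $i$ and a nonzero action. Otherwise the return does not change. The mean squared change is therefore $2\|\theta\|_\Lambda^2/(Cd)\le1/(2M)$. Lemma~\ref{lem:assouad} applies with $\zeta=1/2$. For uniformly random $v$, the expected regret is thus at least $\|\theta\|_1/4$. By Lemma~\ref{lem:prob},
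\[
\risk(M,C,d)\ge\Big(\frac14-\frac1{10}\Big)\|\theta\|_1\ge\frac1{14}\min\{R,\omega(x)\}.
\]
This proves the theorem. \hfill$\square$

\section{Detailed Proof of Theorem~\ref{thm:designs}}

Throughout, $G_t=\sum_{h\le t}\theta_h$. The bound $\omega(x)\le bH$ is immediate.

\subsection{Parts (a) and (b)}

We have $\|\theta\|_\Lambda=0$ exactly when $G$ is constant on each component of the clip graph. In that case at most $k$ coordinates of $\theta$ are nonzero, so $\omega(0)\le bk$. Conversely, give each component an independent uniform value in $\{0,b\}$, and let $\theta$ be the vector of increments. Then $\E\|\theta\|_1=bk/2$. If $m>1$ divides every clip length, each edge preserves the residue modulo $m$. Consecutive vertices then lie in different components, so $k=H$.

For (b), take $\theta_h=(-1)^h\min\{b,x\}$. Then $|\theta(I)|\le x$ for every interval $I$.

\subsection{Part (c)}

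Let $n=p+q$ and $B=B(p,q)$. If $ip+jq=1$, then $ij\le0$. Hence $|i|+|j|=|i-j|$, and $(i-j)p\equiv1\pmod n$. Conversely, every integer $k$ with $kp\equiv1\pmod n$ equals $i-j$ for such a pair. So $B$ is the least absolute value of an inverse of $p$ modulo $n$. In particular,
\[
1\le B\le n/2,\qquad Bp\equiv\pm1,\qquad Bq\equiv\mp1\pmod n.
\]

\paragraph{Upper Bound.}
Call a set of $n$ consecutive vertices a \emph{block}. Within a block, send $t$ to $t+p$ if that vertex is in the block, and to $t-q$ otherwise. This map is addition of $p$ modulo $n$. Since $\gcd(p,n)=1$, it is a single cycle, and its $n$ edges are distinct clips of the design.

Because $Bp\equiv\pm1$, two vertices $h-1$ and $h$ of the block are the endpoints of an arc of $B$ consecutive edges of this cycle. Different $h$ give different arcs, and each edge lies on at most $B$ arcs. Apply Cauchy--Schwarz along each arc and sum. We get
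\[
\sum_{h:\ h-1,\,h\in\text{block}}\theta_h^2\le B^2\sum_{I\in\text{cycle}}\theta(I)^2 .
\]
Take the blocks starting at $0,n-1,2(n-1),\dots$ that fit in $\{0,\dots,H\}$, together with the block ending at $H$. They cover every step, and each clip belongs to at most two of their cycles. Each clip has probability at least $1/(2H)$. Therefore $\|\theta\|_2^2\le4B^2H\|\theta\|_\Lambda^2$, and $\|\theta\|_1\le2BH\|\theta\|_\Lambda$.

\paragraph{Lower Bound.}
Let $\theta_h=A\cos(2\pi Bh/n+\phi)$ with $A=\min\{b,2Bx/\pi\}$. For any interval $I$ of length $\ell\in\{p,q\}$, summing the geometric series gives
\[
|\theta(I)|\le A\,\frac{|\sin(\pi B\ell/n)|}{\sin(\pi B/n)}=A\,\frac{\sin(\pi/n)}{\sin(\pi B/n)}\le\frac{\pi A}{2B}\le x.
\]
The mean of $\|\theta\|_1$ over a uniform phase $\phi$ is $2AH/\pi$. Hence $\omega(x)\ge\frac H3\min\{b,Bx\}$.

\subsection{Part (d)}

Extend $\theta$ by zero to all integers. Let $\mathcal{E}_L=\sum_{t\in\mathbb{Z}}(G_t-G_{t-L})^2$, and let $\gamma_0$ be the first term of $\gamma$. Exactly $H+L-1<2H$ windows of length $L$ meet $[H]$. So $\|\theta\|_\Lambda^2\ge\E[\mathcal{E}_L]/(2H)$.

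\paragraph{Upper Bound.}
For $\xi\in(0,\pi]$, let $k=\lfloor\pi/\xi\rfloor$, so that $k\xi\in[\pi/2,\pi]$. Using $|\sin(ku)|\le k|\sin u|$, we find
\[
\E\sin^2\frac{L\xi}2\ge\frac{\gamma_0}{k^2}\ge\frac{4\gamma_0}{\pi^2}\sin^2\frac\xi2 .
\]
Summation over a window of length $L$ is a convolution whose multiplier has modulus $|\sin(L\xi/2)/\sin(\xi/2)|$. Plancherel's identity gives $\E[\mathcal{E}_L]\ge4\gamma_0\|\theta\|_2^2/\pi^2$.

Next, for $t\in[H]$, the number $G_t$ is a sum of at most $\lceil H/L\rceil\le2H/L$ differences $G_s-G_{s-L}$. Each difference is used for at most that many $t$. It follows that
\[
\|\theta\|_2^2\le4\sum_{t\le H}G_t^2\le16(H/L)^2\mathcal{E}_L .
\]
Averaging the two estimates gives $\E[\mathcal{E}_L]\ge\gamma\|\theta\|_2^2/32$. Therefore $\|\theta\|_1\le8H\|\theta\|_\Lambda/\sqrt\gamma$.

\paragraph{Lower Bound.}
Let $\xi$ attain $\gamma_0$. Let $\psi_t=\min\{t,H-t\}/H$ for $0\le t\le H$, and $\psi_t=0$ otherwise. Define $\theta$ through
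\[
G_t=A\psi_t\cos(\xi t+\phi),\qquad A=\min\{b,x/\sqrt{2\gamma}\}.
\]
The function $\psi$ is $1/H$-Lipschitz and at most $1/2$. Hence $\|\theta\|_\infty\le A$, and $|G_t-G_{t-L}|\le A(|\sin(L\xi/2)|+L/H)$. This gives $\|\theta\|_\Lambda^2\le2A^2\gamma\le x^2$.

Since $\cos\xi\le0$, the mean of $|\theta_h|$ over a uniform phase is
\[
\frac{2A}\pi\big|\psi_he^{\mathrm{i}\xi}-\psi_{h-1}\big|\ge\frac{2A}{\pi}\psi_h .
\]
Finally, $\sum_h\psi_h=\lfloor H^2/4\rfloor/H\ge H/5$. We conclude that $\omega(x)\ge\frac H{12}\min\{b,x/\sqrt\gamma\}$. \hfill$\square$

\section{Detailed Proof of Theorem~\ref{thm:noisy}}

\paragraph{Part (a).}
Divide the episode into $K=2H/L$ phases, whose lengths alternate between $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$. The actions are $\pm1$. The state is the sum of the earlier actions in the current phase, so it resets to $0$ when a phase begins. Let $S_j$ be the sum of all actions in phase $j$. For $v\in\{\pm1\}$, the reward at the last step of phase $j$ is
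\[
\frac R{2K}\big(1+v(-1)^j\sgn S_j\big),
\]
and all other rewards are zero. Write $J_v$ for the value under this reward. Every policy satisfies $J_++J_-=R$.

For $e\in\{\pm1\}$, let $\mu_e$ play $e$ with probability $3/4$, independently at each step. Let $\mu$ be the uniform mixture of $\mu_+$ and $\mu_-$. Put $\rho=e^{-\lfloor L/2\rfloor/8}$. Under $\mu_e$, Hoeffding's inequality gives $\mathbb{P}(\sgn S_j\ne e)\le\rho$.

Consider the policy that follows $\mu_{v(-1)^j}$ in phase $j$. Because the state resets, each of its step marginals is a step marginal of $\mu_+$ or of $\mu_-$. So it is $2$-covered. Its value under $v$ is at least $R(1-\rho)$.

A clip of length $L$ contains the ends of exactly two phases, and these phases are consecutive. If both have $\sgn S_j=e$, the clip has return $R/K$ under either reward. The two datasets can therefore be coupled to agree with probability at least $1-4M\rho$. It follows that the learner's expected value, averaged over $v$, is at most $R(1+4M\rho)/2$. Its average regret is at least
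\[
R\big(\tfrac12-\rho-2M\rho\big)\ge R\big(\tfrac12-3M\rho\big)\ge R/4.
\]
Lemma~\ref{lem:prob} with $U=R$ completes the proof.

\paragraph{Part (b).}
Let $I_j$ be an aligned clip, and let $\pi$ be $C$-covered. Compare the laws of $\tau_{I_j}$ under $\pi$ and $\mu$. The first state contributes a factor of at most $C$ to their ratio. Each action contributes at most $1/\alpha$, and the transition factors cancel. The ratio is thus at most $C\alpha^{-L}$. As in \eqref{eq:cov}, followed by Cauchy--Schwarz,
\[
\Delta_\pi(r)\le\sum_j\sqrt{C\alpha^{-L}\Var_\mu g(\tau_{I_j})}\le\sqrt{C\alpha^{-L}\Gamma/L}\;D(r)=W\,D(r)/x_0 .
\]
Apply Proposition~\ref{prop:generic}. \hfill$\square$

\section{Detailed Proof of Theorem~\ref{thm:markov}}

\subsection{Upper Bound}

Fix an aligned clip $I$ with first step $m$, and let $Y=g(\tau_I)$. Let $q_h$ and $v_h$ be the action-value and state-value functions of the Markov policy $\mu$ for the reward $g$ restricted to $I$. Set
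\[
Y_0=v_m(s_m)-\E_\mu Y,\qquad Y_h=q_h(s_h,a_h)-v_h(s_h)\quad(h\in I).
\]
Telescoping gives $\E_\pi Y-\E_\mu Y=\E_\pi Y_0+\sum_{h\in I}\E_\pi Y_h$.

Now reveal $s_m,a_m,s_{m+1},\dots$ one at a time under $\mu$. By the Markov property, these $L+1$ variables are distinct increments of the martingale of conditional expectations of $Y$. Their second moments therefore sum to at most $\Var_\mu Y$. Each depends on a single state-action pair. By \eqref{eq:cov} and Cauchy--Schwarz,
\[
\E_\pi Y-\E_\mu Y\le\sqrt{C(L+1)\Var_\mu Y}.
\]
Summing over aligned clips gives $\Delta_\pi(r)\le\sqrt{2C\Gamma}\,D(r)$. Apply Proposition~\ref{prop:generic} with $W=\sqrt{2C\Gamma}\,x_0$ and $\delta=0.1$, and let $N$ and $T$ grow. The resulting bound is $2W\le2\sqrt{10}\,\kappa\varsigma\le7\kappa\varsigma$.

\subsection{Lower Bound}

\paragraph{The Instances.}
Let $K=\varsigma/14$. For a step $h$ in the $j$th aligned clip, let $c_h=K/(\Gamma\lambda_j)$. Then $\sum_hc_h=K$.

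The actions are $-1$, $0$ and $1$. A state consists of a fixed context $i\in[d]$, a real balance $z$ and, after the first step, a flag that records whether $a_1\ne0$. Initially $i$ is uniform on $[d]$ and $z_1$ is independent and uniform on $[-6K,6K]$. The balance evolves as $z_{h+1}=z_h+c_ha_h$. We restrict the state space to reachable states, so that $|z_h|\le7K$ for all $h\le H+1$. For $v\in\{\pm1\}^d$, define
\[
r^v_h=7K+v_i\,\chi_h,\qquad \chi_h=z_{h+1}\ind\{h\equiv0\bmod L\}-z_h\ind\{h\equiv1\bmod L\}.
\]
These rewards are functions of $(s_h,a_h)$. They lie in $[0,14K]\subseteq[0,R/H]$, so Assumption~\ref{ass:r} holds.

On an aligned clip $I$, the sum of $\chi_h$ equals $\sum_{h\in I}c_ha_h$. An unaligned clip contains exactly one pair of steps $jL$ and $jL+1$, and their contributions cancel. The return of an episode is $7KH+v_i\sum_hc_ha_h$.

Let $p=2/(C-1)$, so that $p\le\min\{1,3/C\}$. At the first step, $\mu$ plays each of $\pm1$ with probability $p/2$, and $0$ otherwise. Later it plays a uniform sign if the flag is set, and $0$ if it is not. This policy is Markov.

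\paragraph{The Comparator.}
Let $\pi^v$ play $v_i$ at every step if $|z_1|\le3K$, and follow $\mu$ otherwise. Its value is $7KH+K/2$. We check that it is $C$-covered. At step $1$, the ratio is at most $2/p$. Now fix $h\ge2$ and a context.

Under $\mu$, the joint density of a set flag, a balance $z$ with $|z|\le5K$ and the action $v_i$ is $p/(24K)$. This is because $z_1$ is uniform and has been shifted by an independent amount of size at most $K$. The episodes of $\pi^v$ with $|z_1|\le3K$ contribute density at most $1/(12K)$, supported on $|z|\le4K$. The remaining episodes contribute at most $d^\mu_h$. The ratio is therefore at most $2/p+1=C$.

\paragraph{Information in the Labels.}
Flipping $v_i$ changes only the returns of aligned clips in context $i$ with $a_1\ne0$. The mean squared change is
\[
\frac{4p}{d}\sum_j\lambda_j\,L\Big(\frac{K}{\Gamma\lambda_j}\Big)^2=\frac{4pK^2}{d\,\Gamma}\le\frac{12}{196M}\le\frac1{16M}.
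\]
So Lemma~\ref{lem:assouad} applies with $\zeta=1/8$. Put $u_i=\E_{\hat\pi}[\sum_hc_ha_h\mid i]/K\in[-1,1]$. The regret against $\pi^v$ is $K\big(\frac12-\frac1d\sum_iv_iu_i\big)$. It is at most $3K/2$, and its mean is at least $3K/8$. Lemma~\ref{lem:prob} gives
\[
\risk_{\mathrm{Markov}}(M,C,d)\ge\frac{3K}8-\frac{3K}{20}\ge\frac K5=\frac{\varsigma}{70}.
\]
This proves the theorem. \hfill$\square$

\section{Supporting Lemmas}

The lemmas in this section are standard.

\begin{lemma}[Likelihood bound; cf.\ \citealp{zhang2006}]\label{lem:mle}
Let $(x_k,y_k)_{k\le n}$ be i.i.d., with $y_k\sim p^\star(\cdot\mid x_k)$. Let $\mathcal{Q}$ be a finite class of conditional densities, and let $\mathcal{L}(p)=-\sum_k\log p(y_k\mid x_k)$. With probability at least $1-\delta$, every $p\in\mathcal{Q}$ satisfies
\[
\mathcal{L}(p)-\mathcal{L}(p^\star)\ge n\,\E_x\Big[\mathrm{TV}\big(p(\cdot\mid x),p^\star(\cdot\mid x)\big)^2\Big]-2\log(|\mathcal{Q}|/\delta).
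\]
\end{lemma}

\begin{proof}
Let $a(x)=\int\sqrt{p\,p^\star}$ be the Hellinger affinity. Then $\mathrm{TV}^2\le1-a^2\le2(1-a)$. Hence
\[
\E\exp\Big(-\frac{\mathcal{L}(p)-\mathcal{L}(p^\star)}2\Big)=(\E_xa)^n\le\exp\Big(-\frac n2\,\E_x\mathrm{TV}^2\Big).
\]
Apply Markov's inequality and a union bound.
\end{proof}

\begin{lemma}[{\citealp[Theorem 2.2]{cbl2006}}]\label{lem:hedge}
Let $f^1,\dots,f^T\in[0,R]^{\Aspace}$ and $\eta=\sqrt{8\log|\Aspace|/(R^2T)}$. Let $p^1$ be uniform, and let $p^{t+1}(a)\propto p^t(a)e^{\eta f^t(a)}$. Then every $a\in\Aspace$ satisfies
\[
\sum_{t\le T}\big(f^t(a)-\langle f^t,p^t\rangle\big)\le R\sqrt{T\log|\Aspace|/2}.
\]
\end{lemma}

\begin{lemma}[Assouad's method]\label{lem:assouad}
Consider BTL labels and rewards $r^v$ indexed by $v\in\{\pm1\}^d$, with $\mu$ and $P^\star$ independent of $v$. Suppose that, whenever $v$ and $v'$ differ in one coordinate,
\[
\E_{\tau\sim\mu,\,I\sim\lambda}\big[(r^v-r^{v'})(\tau_I)^2\big]\le4\zeta^2/M .
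\]
Let $v$ be uniform. Then every statistic $u\in[-1,1]^d$ of the data satisfies $\E\big[\frac1d\sum_iv_iu_i\big]\le\zeta$.
\end{lemma}

\begin{proof}
The KL divergence between Bernoulli laws with logits $s$ and $s'$ is at most $(s-s')^2/8$, because $\log(1+e^s)$ has second derivative at most $1/4$. A logit is a difference of two clip returns. Its mean squared change is therefore at most $16\zeta^2/M$. The trajectories and the clip positions have the same law under $v$ and $v'$. So the KL divergence between the datasets is at most $2\zeta^2$, and by Pinsker's inequality their total variation distance is at most $\zeta$. Conditioning on the other coordinates of $v$, we get $\E[v_iu_i]=\frac12(\E_{v_i=1}u_i-\E_{v_i=-1}u_i)\le\zeta$.
\end{proof}

\begin{lemma}\label{lem:prob}
Let $U,\epsilon\ge0$. If a random variable satisfies $Z\le U$ always and $Z\le\epsilon$ with probability at least $0.9$, then $\epsilon\ge\E Z-U/10$.
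\end{lemma}

\begin{proof}
We have $Z\le\epsilon+U\,\ind\{Z>\epsilon\}$. Take expectations.
\end{proof}

\end{document}
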